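# Why Two Stages Help: Stage-Wise SAM Can Recover a Sparse Tail That SAM and ImbSAM Miss in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-wise Saddle Escaping SAM (SSE-SAM) perturbs head and tail examples for a fraction $\gamma$ of training, and only tail examples afterwards. In experiments it usually beats both of its ingredients, SAM and ImbSAM, on tail classes. The reason was left open.

We prove such a separation for diagonal linear networks with a shared first layer and noiseless labels. We use batch size one, send the step size and radii to zero, and then send the training time to infinity. The head data determine a predictor on $r$ features. The tail target has $s$ coefficients of equal magnitude among these features and is observed on $n$ random sign vectors. We assume $s\log r\lesssim n\lesssim r^{1/3}$, where the second constant depends on the radii and class probabilities.

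With a late enough switch, SSE-SAM recovers the tail target, whatever other $\{-1,0,1\}$-valued features the tail examples carry. If each tail example has a feature private to it, then every fixed pair of radii with positive tail radius has relative error at least $1-2/\sqrt s$. So does every interpolant that is Pareto optimal for head and tail sharpness. If one private feature per example is all that the tail adds, and $n\asymp s\log r$, recovery breaks down at $1-\gamma\asymp s^{-1/2}$.

## 1 Introduction

Networks trained on long-tailed data fit their rare classes and still predict them badly. One response is to apply Sharpness-Aware Minimization (SAM) (Foret et al. 2021) with a radius that depends on the class. Imbalanced SAM (ImbSAM) (Zhou et al. 2023) perturbs the tail loss alone. SSE-SAM (Lyu et al. 2025) starts with two positive radii and sets the head radius to zero late in training.

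Lyu et al. motivate the switch by arguing that a single objective is unlikely to serve both head and tail. They also report a surprise. Their method generally outperforms ImbSAM on the tail, although ImbSAM attends to the tail throughout training. They ask for a theoretical explanation. This raises a basic question: *can a schedule of radii learn something that fixed radii cannot, however well they are tuned and however long they run?*

We answer yes in a diagonal linear network, a standard model for the implicit bias of SAM. The mechanism has three parts.

1. While both radii are positive, the head perturbation keeps the head's features large. The tail fits its labels cheaply with them, and the tail perturbation shrinks its other features exponentially.
2. Once the head radius is zero, the tail perturbation selects a sparse predictor among the head's features.
3. The tail could become flatter still by memorizing its examples. The features needed for this are now exponentially small, and training ends before they grow back.

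Our contributions, all in the model and limit of Sec. 3, are as follows:

- **Fixed radii fail.** If tail examples have private features, no fixed pair of radii with a positive tail radius learns an $s$-sparse tail target for large $s$. No objective on interpolants that is strictly increasing in head and tail sharpness does so either (Thms. 3 and 5).
- **Two stages succeed.** If the head has enough features and the switch is late, SSE-SAM computes a minimum $\ell_1$-norm fit of the tail on the head's features (Thm. 6). For random sign inputs, $O(s\log r)$ tail examples then suffice, independently of the ambient dimension (Thm. 7).
- **The switching time has a threshold.** With one private feature per tail example, no other nuisance features in the tail, and $n\asymp s\log r$, the second stage may occupy a fraction of order $s^{-1/2}$ of training and no more (Thm. 7).

## 2 Related Work

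### Long-tail Learning

Two-stage training is common in this area, as in deferred re-weighting (Cao et al. 2019) and classifier retraining (Kang et al. 2020). Zhao and Thrampoulidis (2026) explain a benefit of re-weighting early in training.

The closest work to ours is by Lippl and Lindsey (2024). They derive the penalties associated with joint training and with fine-tuning in diagonal and ReLU networks. They also identify *nested feature selection*, a bias toward a sparse subset of pretrained features, and demonstrate its benefit experimentally. In the diagonal case they elicit it by rescaling the pretrained weights. Our sparse-within-dense target is of this kind. We show that switching off one radius produces the effect without rescaling or re-initialization. We also prove a recovery guarantee and a lower bound against fixed radii.

### Smoothness Regularization Methods

Wen, Ma, and Li (2023) prove that SAM with batch size one follows the gradient flow of the Hessian trace on the manifold of minimizers. Our Thm. 1 adapts their result to class-dependent radii and linearly dependent examples. Li, Wang, and Arora (2022) use the same flow to prove sparse recovery for label-noise SGD. Woodworth et al. (2020) and Andriushchenko and Flammarion (2022) study gradient descent and SAM on diagonal networks. Wen, Li, and Ma (2023) show that flattest minimizers can memorize.

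To our knowledge, no earlier result separates a schedule of class-wise radii from fixed radii in terms of generalization.

### Escaping Saddle Points

Rangwani et al. (2022) and Lyu et al. (2025) attribute tail generalization to escaping saddle points of the class-wise losses. Our mechanism rests on a *delay* in escape. In diagonal networks, a small feature takes time logarithmic in its inverse size to become active (Berthier 2023; Pesme and Flammarion 2023). A regularizer can therefore have lasting effects after it is removed, as Jacobs, Zhou, and Burkholz (2025) show for weight decay.

### Notation

The norm $\|\cdot\|$ is Euclidean. For index sets $I$ and $A$, the symbols $\theta_A$, $X_A$ and $X_{I,A}$ denote restrictions to coordinates, to columns, and to rows and columns. The constants $C,c>0$ are absolute. The constant $K$ and those hidden in $O(\cdot)$ may depend on the data, the initialization and the fixed hyperparameters, but not on time, $\eta$ or $\varepsilon$. Constants may change between lines.

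## 3 Preliminary

### Model and Data

Inputs lie in $\{-1,0,1\}^d$. Feature $j$ has three hidden units, with shared weights $u_j\in\mathbb R^3$, head readout $h_j\in\mathbb R^3$ and tail readout $v_j\in\mathbb R^3$. We write $w$ for all the weights. Head and tail examples are predicted by
$$f_{\rm head}(x)=\sum_j\langle u_j,h_j\rangle x_j,\qquad f_{\rm tail}(x)=\sum_j\theta_jx_j,\qquad \theta_j=\langle u_j,v_j\rangle .$$
Example $i$ has loss $\ell_i=\frac12(f_i-y_i)^2$, where $f_i$ is its prediction. The class averages are $\mathcal L_{\rm head}$ and $\mathcal L_{\rm tail}$.

The head inputs are the rows of $X^h$. The tail inputs are the $n$ rows of $X$, with labels $y\in\mathbb R^n$. Let $\sigma_j^h$ and $\sigma_j$ be the fractions of head and tail examples with $x_j\ne0$. The following is assumed throughout.

**Assumption 1.** Let $A=\{1,\dots,r\}$.

1. The head labels are $X^h\beta$, where $|\beta_j|=r^{-1/2}$ on $A$ and $\beta_j=0$ elsewhere.
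2. The nonzero columns of $X^h$ are linearly independent.
3. Every training input has $x_j=\pm1$ for $j\in A$, and $X_AX_A^\top\succeq\frac r2\mathbf I$.
4. For each $j$, the initial vectors $u_j,h_j,v_j$ are nonzero and mutually orthogonal. Their lengths are arbitrary.

We call features outside $A$ *nuisance* features. A feature is *tail-only* if $\sigma_j>0=\sigma_j^h$. It is *private* if, in addition, it occurs in just one example. The *memorization cost* is
$$Y=\min\Big\{\sum_j\sigma_j|z_j|:\ Xz=y,\ z\text{ supported on tail-only features}\Big\}.$$
If every tail example has a private feature, then $Y\le\|y\|_1/n$. Rare words and incidental backgrounds are the motivating cases.

An *$s$-sparse target* is a vector $\theta^*$ with $s$ entries $\pm s^{-1/2}$ in $A$ and zeros elsewhere. The *error* of $w$ is $\|\theta-\theta^*\|$, so the zero predictor has error one. All our lower bounds use
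$$\|\theta-\theta^*\|\ge\|\theta_A-\theta_A^*\|\ge1-\langle\theta,\theta^*\rangle .$$
They therefore also bound the root mean squared test error on inputs whose coordinates in $A$ are uniform signs independent of the rest.

### Class-wise SAM

Each step selects the head or the tail with probabilities $\pi_{\rm head},\pi_{\rm tail}>0$, and then a uniform example $i$ of that class. This includes class-balanced re-sampling. The update is
$$w\leftarrow w-\eta\nabla\ell_i\Big(w+\varepsilon\rho_i\frac{\nabla\ell_i(w)}{\|\nabla\ell_i(w)\|}\Big),$$
where $\rho_i$ is $\rho_{\rm head}$ or $\rho_{\rm tail}$ and $\varepsilon$ is a common scale. If $\nabla\ell_i=0$ we perturb along $\nabla f_i$, or along any direction if that vanishes too.

SSE-SAM runs for $\lfloor T/(\eta\varepsilon^2)\rfloor$ steps and sets $\rho_{\rm head}=0$ after a fraction $\gamma$ of them. This is Algorithm 1 of Lyu et al. with batch size one. The choice $\gamma=0$ is ImbSAM. The choice $\gamma=1$ is SAM with two fixed radii, which is ordinary SAM if they are equal. We put
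$$a=\pi_{\rm head}\rho_{\rm head}^2,\qquad b=\pi_{\rm tail}\rho_{\rm tail}^2 .$$

### Geometric Measurement of Class-wise Sharpness

Let $\Gamma$ be the set of weights that fit all the data. Let $W_j$ be the matrix with rows $u_j,h_j,v_j$, and let $\Gamma^\circ\subset\Gamma$ be the set where every $W_j$ is invertible. It is a smooth manifold. On $\Gamma$, the traces of the two class Hessians are
$$S_{\rm head}=\sum_j\sigma_j^h(\|u_j\|^2+\|h_j\|^2),\qquad S_{\rm tail}=\sum_j\sigma_jE_j,\qquad E_j=\|u_j\|^2+\|v_j\|^2 .$$

**Theorem 1.** *Gradient flow on $\pi_{\rm head}\mathcal L_{\rm head}+\pi_{\rm tail}\mathcal L_{\rm tail}$ converges from the initialization to a point $w^0\in\Gamma^\circ$. For all $T>0$ and $\gamma\in[0,1]$, the equation*
$$\dot w=-\tfrac12\operatorname{grad}_\Gamma\big(a\,\mathbf 1[t<\gamma T]\,S_{\rm head}+b\,S_{\rm tail}\big),\qquad w(0)=w^0, \tag{1}$$
*has a solution in $\Gamma^\circ$ on $[0,T]$. As $\eta,\varepsilon\to0$, the final iterate of SSE-SAM converges in probability to $w(T)$. Along (1), the head coefficients equal $\beta$, and $\theta_j=0$ whenever $\sigma_j=0$.*

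We write $\theta(\gamma,T)$ for the tail coefficients of $w(T)$ and $\operatorname{err}(\gamma,T)$ for their error. Every schedule learns the head exactly, so the comparison concerns the tail.

### Roadmap

Secs. 4 and 5 show what each stage accomplishes and why it fails alone. Sec. 6 combines them into the main result, Thm. 7. The proofs are in App. B.

## 4 Analysis of SAM with Fixed Radii

### Advantage: Nuisance Features Are Pruned

Suppose the head has many features relative to the size of the tail sample:
$$r\ge64\,(1+b/a)\,n^2\|y\|^2 . \tag{2}$$

**Proposition 2.** *Let $a,b>0$ satisfy (2). For all large $t$, the first-stage flow satisfies*
$$E_j(t)\le E_j(0)\,e^{-b\sigma_jt}$$
*for every nuisance feature with $\sigma_j>0$.*

No incoherence is needed. On the tail sample, a nuisance feature may be an exact copy of a true one.

### Limitation: No Balance of the Two Sharpnesses Learns the Tail

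Call $w\in\Gamma$ *Pareto optimal* if no point of $\Gamma$ lowers one of $S_{\rm head},S_{\rm tail}$ without raising the other.

**Theorem 3.** *Let $Y<\infty$, let $\theta^*$ be any $s$-sparse target, and put $\Delta=(Y^2/s+2Y/\sqrt r)^{1/2}$.*

1. *For all $a,b>0$, $\ \liminf_{T\to\infty}\operatorname{err}(1,T)\ge1-\Delta$.*
2. *Every Pareto optimal $w\in\Gamma$ has error at least $1-\Delta$.*

Part 2 covers the minimizers over $\Gamma$ of every function that is strictly increasing in $S_{\rm head}$ and $S_{\rm tail}$. Intuitively, a large weight on the head fixes the shared features, and the tail spreads its fit over all of them. A large weight on the tail frees those features, but also makes memorization the flattest option.

## 5 Analysis of ImbSAM

### Advantage: A Small $\ell_1$ Norm on the Shared Features

**Proposition 4.** *Run (1) with $a=0$ and $b>0$ from a point of $\Gamma^\circ$ at which $S_{\rm tail}+\sum_{j\in A}\|h_j\|^2\le B$. For all $t\ge1$,*
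$$\|\theta_A(t)\|_1\le\min\{\|z\|_1:X_Az=y\}+Kt^{-1/4},$$
*where $K$ depends only on the data, $b$ and $B$.*

Uniformity in the starting point is essential, because the first stage ends exponentially close to a degenerate configuration. The flow also need not converge. The head readout is now unpenalized, and it diverges on any shared feature whose first-layer weights shrink to zero. The proof therefore works with time averages of the Lagrange multipliers.

### Limitation: Given Enough Time, the Shared Features Are Abandoned

The next bound applies to ImbSAM and to every schedule that ends with it.

**Theorem 5.** *Let $Y<\infty$, $a,b>0$ and $0\le\gamma<1$. Then*
$$\limsup_{T\to\infty}\|\theta_A(\gamma,T)\|_1\le\frac{1+\gamma}{1-\gamma}\,Y .$$
*Consequently, for every $s$-sparse target,*
$$\liminf_{T\to\infty}\operatorname{err}(\gamma,T)\ge1-\frac{(1+\gamma)Y}{(1-\gamma)\sqrt s}.$$

The target has $\ell_1$ norm $\sqrt s$. ImbSAM keeps $\ell_1$ norm at most $Y$ on the shared features.

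## 6 Stage-Wise SAM

### Implicit Bias and the Separation

**Theorem 6.** *Let $a,b>0$ satisfy (2), and let $0<1-\gamma\le1/(8n)$. As $T\to\infty$, every nuisance coefficient of $\theta(\gamma,T)$ is $O(e^{-bT/(2n)})$, and*
$$\|\theta_A(\gamma,T)\|_1\le\min\{\|z\|_1:X_Az=y\}+O(T^{-1/4}).$$
*Hence every limit point of $\theta(\gamma,T)$ has minimum $\ell_1$ norm among the interpolants supported on $A$.*

The algorithm is never told $A$, and the conclusion holds at every initialization scale. For random inputs we obtain our main result.

**Theorem 7.** *There are absolute constants $C,c>0$ with the following property. Let $X_A$ have independent uniform $\pm1$ entries, and let $y=X\theta^*$ for a fixed $s$-sparse target. Let $a,b>0$ and*
$$n\ge Cs\log r,\qquad r\ge C(1+b/a)\,n^3 .$$
*With probability at least $1-e^{-cn}$, we have $X_AX_A^\top\succeq\frac r2\mathbf I$, and the following statements hold for all head data, nuisance columns and initializations allowed by Assumption 1.*

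1. ***Two stages succeed.** If $0<1-\gamma\le1/(8n)$, then $\operatorname{err}(\gamma,T)=O(T^{-1/4})$.*

2. ***One stage fails.** Suppose every tail example has a private feature. Then every run with fixed radii $\rho_{\rm head}\ge0$ and $\rho_{\rm tail}>0$, of any sizes and with any class probabilities, has error at least $1-2/\sqrt s-o(1)$ as $T\to\infty$. Every Pareto optimal interpolant has error at least $1-2/\sqrt s$.*

3. ***The switching window.** Suppose each tail example has exactly one nuisance feature, and that feature is private. Then*
$$\operatorname{err}(\gamma,T)=O(T^{-1/4})\qquad\text{if }0<1-\gamma\le c\sqrt{\frac{\log r}{n}},$$
$$\liminf_{T\to\infty}\operatorname{err}(\gamma,T)\ge1-\frac{3}{(1-\gamma)\sqrt s}\qquad\text{for every }\gamma<1 .$$

Consider part 3 with $s$ large and $n\asymp s\log r$. The limiting error is close to one at both $\gamma=0$ and $\gamma=1$. It is zero for $0<1-\gamma\lesssim s^{-1/2}$, and at least $1/2$ for $1-\gamma\ge6s^{-1/2}$. The two-stage method thus recovers the tail exactly where each ingredient does little better than predicting zero.

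### Saddle Point Escaping and Generalization

On $\Gamma$ both class losses are globally minimal, so both class Hessians are positive semidefinite for every method above. Negative curvature of the class losses at the final weights cannot account for Thm. 7.

Negative curvature does appear in the tail *sharpness*. Take $w\in\Gamma$ with $\theta=\theta^*$ and with $E_j=0$ on all nuisance features. Let $z$ attain $Y$, and let $|\tau|<1$. For $j\in A$, multiply $u_j$ and $v_j$ by $\sqrt{1-\tau^2}$ and divide $h_j$ by it. On tail-only features, set $u_j=\tau\sqrt{|z_j|}\,(1,0,0)$ and $v_j=\operatorname{sign}(z_j)u_j$. This curve stays in $\Gamma$, and along it
$$S_{\rm tail}(\tau)=S_{\rm tail}(0)-\tau^2\big(S_{\rm tail}(0)-2Y\big),\qquad\theta_A(\tau)=(1-\tau^2)\theta_A^* .$$
Since $S_{\rm tail}(0)\ge2\sqrt s$, the sharpness has zero slope and negative curvature at $\tau=0$ whenever $Y<\sqrt s$. Following this escape route erases the target. The first stage helps by postponing the escape beyond the end of training.

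## 7 Conclusion

In a diagonal network with a shared first layer, a schedule of class-wise radii can reach a predictor that no fixed balance of head and tail sharpness selects. The first stage removes nuisance features, and the second selects among the remaining ones. In this model, that explains how SSE-SAM can beat ImbSAM on the tail and why the switch must come late.

## Appendix A: Limitations

- The model is linear regression with one head readout and one tail readout. We prove nothing about nonlinear classifiers or larger batches, and we do not claim that this mechanism dominates in the experiments of Lyu et al.
- The limit $\eta,\varepsilon\to0$ is taken before $T\to\infty$. We give no explicit step size.
- The lower bounds for fixed radii concern long training with $\rho_{\rm tail}>0$. They do not exclude success by early stopping from a favorable initialization.
- The threshold in $\gamma$ is located up to constant factors, and only when $n\asymp s\log r$.

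## Appendix B: Omitted Proofs

### B.1 The Flow in Coordinates

By Assumption 1, $\Gamma$ is defined by $Xw$-independent linear conditions on the coefficients: $\langle u_j,h_j\rangle=\beta_j$ whenever $\sigma_j^h>0$, and $X\theta=y$. If every $u_j\ne0$, the derivatives of these constraints with respect to $(h,v)$ are linearly independent. So $\Gamma^\circ$ is a manifold.

Put $F=aS_{\rm head}+bS_{\rm tail}$, $p_j=a\sigma_j^h$ and $q_j=b\sigma_j$, reading $a=0$ in the second stage. Equation (1) becomes
$$\dot u_j=-(p_j+q_j)u_j+\zeta_jh_j+\xi_jv_j,\qquad \dot h_j=-p_jh_j+\zeta_ju_j,\qquad \dot v_j=-q_jv_j+\xi_ju_j. \tag{3}$$
Here $\zeta_j(t)$ and $\mu(t)\in\mathbb R^n$ are the Lagrange multipliers, $\xi=X^\top\mu$, and $\zeta_j=0$ if $\sigma_j^h=0$.

Within each stage,
$$\dot F=-2\|\dot w\|^2,\qquad F=2\sum_{j\in A}\zeta_j\beta_j+2\langle\mu,y\rangle-\langle w,\dot w\rangle . \tag{4}$$
The second identity is the inner product of (3) with $w$.

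For a nuisance feature, $\zeta_j\langle u_j,h_j\rangle=0$ and $|\xi_j|\le n\sigma_j\|\mu\|$. Therefore
$$\dot E_j\le-2q_jE_j+4\xi_j\theta_j\le-2\sigma_j\big(b-n\|\mu\|\big)E_j . \tag{5}$$

For a tail-only feature, $p_j=\zeta_j=0$. In both stages, then,
$$\frac{d}{dt}(u_j\pm v_j)=(-b\sigma_j\pm\xi_j)(u_j\pm v_j). \tag{6}$$

### B.2 Proof of Thm. 1

**The two flows.** Let $\mathcal L=\pi_{\rm head}\mathcal L_{\rm head}+\pi_{\rm tail}\mathcal L_{\rm tail}$. Its gradient flow has the form (3) with $p_j=q_j=0$, where $-(\zeta,\xi)$ is the gradient of $\mathcal L$ in the coefficient vectors. It conserves $u_ju_j^\top-h_jh_j^\top-v_jv_j^\top$. Evaluating this quadratic form along the initial $u_j$ shows that $\|u_j\|$ never falls below its initial value.

As a function of the coefficients, $\mathcal L$ is a convex quadratic with minimum zero. Hence $\|\nabla\mathcal L\|^2\ge\mathcal L/K$, and $\frac d{dt}\sqrt{\mathcal L}\le-\|\dot w\|/K$. The trajectory has finite length and converges to some $w^0\in\Gamma$.

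For any system of the form (3), Liouville's formula gives
$$\frac d{dt}\det W_j=-2(p_j+q_j)\det W_j .$$
Thus $w^0\in\Gamma^\circ$. By (4), a solution of (1) has finite length on bounded time intervals, and its determinants stay away from zero there. It therefore extends to $[0,T]$ within $\Gamma^\circ$.

If $\sigma_j=0$, then in both flows $v_j$ is constant and $u_j,h_j$ remain in the plane orthogonal to it. So $\theta_j=0$. In the same way, $\langle u_j,h_j\rangle=0=\beta_j$ if $\sigma_j^h=0$.

**One step near $\Gamma$.** Fix a small neighborhood $U$ of the compact curve $w([0,T])$ on which the nearest-point projection $\Pi$ onto $\Gamma$ is smooth. Write $\delta=\|w-\Pi(w)\|$ and $e_i=f_i-y_i$. Each $f_i$ is constant on $\Gamma$, and the constraints are regular. Hence on $U$,
$$\langle w-\Pi(w),\nabla f_i\rangle=e_i+O(\delta^2),\qquad D\Pi\,\nabla f_i=O(\delta),\qquad \mathbb E e_i^2\ge\delta^2/K .$$

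The perturbation is $\varepsilon\rho_i\chi_i\nabla f_i/\|\nabla f_i\|$, with $\chi_i=\pm1$ and $\chi_ie_i=|e_i|$. Taylor expansion gives the perturbed gradient
$$g=\big(e_i+\varepsilon\rho_i\chi_i\|\nabla f_i\|+O(\varepsilon^2)\big)\nabla f_i+\tfrac12\varepsilon^2\rho_i^2\,\nabla\|\nabla f_i\|^2+O(\varepsilon\delta+\varepsilon^3).$$
For $U$ and $\varepsilon$ small, it follows that $\|g\|=O(\delta+\varepsilon)$ and $\mathbb E\langle w-\Pi(w),g\rangle\ge\delta^2/K-K\varepsilon^4$. Let $w_+=w-\eta g$. Since $\nabla(\delta^2/2)=w-\Pi(w)$, for small $\eta$ we obtain
$$\mathbb E\delta_+^2\le(1-\eta/K)\delta^2+K\eta\varepsilon^2(\varepsilon^2+\eta), \tag{7}$$
$$\Pi(w_+)=\Pi(w)-\tfrac12\eta\varepsilon^2\rho_i^2\big(\operatorname{grad}_\Gamma\|\nabla f_i\|^2\big)(\Pi(w))+O\big(\eta(\delta^2+\varepsilon\delta+\varepsilon^3+\eta\varepsilon^2)\big). \tag{8}$$
Moreover, $\mathbb E[\rho_i^2\|\nabla f_i\|^2]=F$ in each stage.

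**Passing to the limit.** Fix a small $\delta_0>0$. Choose $\tau$ so that the gradient flow of $\mathcal L$ is within $\delta_0/2$ of $w^0$ at time $\tau$. On bounded sets, $g=\nabla\ell_i+O(\varepsilon)$. During the first $\lfloor\tau/\eta\rfloor$ steps, the accumulated sampling noise has variance $O(\tau\eta)$. Doob's and Grönwall's inequalities show that these steps end within $\delta_0$ of $w^0$, with probability tending to one. They occupy time at most $\tau\varepsilon^2\to0$ on the scale of (1).

Condition on this event, and stop the remaining iterates when they leave $U$. There are at most $T/(\eta\varepsilon^2)$ of them. Put $\omega=\delta_0^2+\varepsilon^2+\eta$. In the rest of this proof constants may also depend on $T$, as may those in (7) and (8). Summing (7) and applying the supermartingale maximal inequality gives
$$\mathbb E\sum_k\eta\delta_k^2=O(\omega),\qquad \mathbb P\Big(\max_k\delta_k>\lambda\Big)=O(\omega/\lambda^2).$$

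By Cauchy–Schwarz, the remainders in (8) have total expected size $O(\sqrt\omega)$. The fluctuations of the main term of (8) form a martingale of variance $O(\eta\varepsilon^2)$. By Grönwall's inequality, the maximal distance between the projected iterates and the solution of (1), up to the stopping time, has expectation $O(\delta_0)+o(1)$.

Let $\eta,\varepsilon\to0$ and then $\delta_0\to0$. The probability of leaving $U$ tends to zero, and the final iterate converges in probability to $w(T)$. ∎

### B.3 Proofs of Prop. 2 and Thm. 3

We begin with a lemma on the first stage. Write $\nu=\|\dot w\|$. By (4), $\int_0^\infty\nu^2\,dt<\infty$, so the time averages of $\nu$ and $\sqrt\nu$ tend to zero.

**Lemma 8.** *Let $a,b>0$ and $\kappa=(r(1+b/a))^{-1/2}$. Along the first-stage flow, $w$ and $\mu$ are bounded, and for $j\in A$,*
$$|\zeta_j|\le\sqrt{a(a+b)}+K\nu,\qquad\|u_j\|^2\ge\kappa-K\nu .$$

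*Proof.* Each weight either has a positive coefficient in $F$ or is constant. So $w$ is bounded, and hence so is $\nu\le\frac12\|\nabla F\|$. For $j\in A$ we have $\|u_j\|\ge|\beta_j|/\|h_j\|\ge1/K$. The last two equations of (3) then bound $\zeta_j$ and $\xi_j$, and Assumption 1(3) bounds $\mu$.

Substitute $h_j=(\zeta_ju_j-\dot h_j)/a$ and $v_j=(\xi_ju_j-\dot v_j)/b$ into the first equation of (3). This gives
$$\zeta_j^2/a+\xi_j^2/b=a+b+O(\nu),$$
which proves the first bound. The second follows from the first and the identity $a\beta_j=\zeta_j\|u_j\|^2-\langle\dot h_j,u_j\rangle$. ∎

**Proof of Prop. 2.** The third equation of (3) gives $\xi_j^2\|u_j\|^2=b\sigma_j\xi_j\theta_j+O(\nu)$. Divide by $\sigma_j$ and sum over the features with $\sigma_j>0$:
$$\sum_{j\in A}\xi_j^2\|u_j\|^2\le\sum_{j:\sigma_j>0}\frac{\xi_j^2\|u_j\|^2}{\sigma_j}=b\langle\mu,y\rangle+O(\nu).$$
By Lemma 8 and Assumption 1(3), $\frac12\kappa r\|\mu\|^2\le b\|\mu\|\|y\|+K\nu$. Using (2),
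$$\|\mu\|\le\frac{2b\|y\|}{\kappa r}+K\sqrt\nu\le\frac b{4n}+K\sqrt\nu .$$
Thus $\int_0^t\|\mu\|\le bt/(2n)$ for all large $t$. Integrating (5) finishes the proof. ∎

The next lemma compares an interpolant with one that memorizes the tail.

**Lemma 9.** *Let $Y<\infty$, $a\ge0$, $b>0$ and $F^\circ=2\sqrt{a(a+b)r}+2bY$. Then $\inf_\Gamma F\le F^\circ$. If $w\in\Gamma$ and $F(w)\le F^\circ+2b\lambda$ with $\lambda\ge0$, then*
$$\langle\theta,\theta^*\rangle^2\le\frac{(Y+\lambda)^2}{s}+\frac{2(Y+\lambda)}{\sqrt r}.$$

*Proof.* Let $z$ attain $Y$. For $g>0$, define $w^g\in\Gamma$ as follows.

- On $A$, take $\|u_j\|^2=g$, $h_j=\beta_ju_j/g$ and $v_j=0$.
- On tail-only features, take $\|u_j\|^2=|z_j|$ and $v_j=\operatorname{sign}(z_j)u_j$.
- Set all other weights to zero.

Then $S_{\rm head}(w^g)=rg+1/g$ and $S_{\rm tail}(w^g)=rg+2Y$. So $\inf_gF(w^g)=F^\circ$.

Put $D=\sqrt{a(a+b)/r}$ and $Y'=Y+\lambda$. For $w\in\Gamma$, a feature $j\in A$ contributes to $F$ at least
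$$(a+b)\|u_j\|^2+\frac{a\beta_j^2+b\theta_j^2}{\|u_j\|^2}\ge2\sqrt{D^2+b(a+b)\theta_j^2}.$$
The hypothesis therefore implies
$$\sum_{j\in A}\Big(\sqrt{D^2+b(a+b)\theta_j^2}-D\Big)\le bY'.$$
Let $m$ be the mean of $|\theta_j|$ over the support of $\theta^*$. Jensen's inequality gives $\sqrt{D^2+b(a+b)m^2}\le D+bY'/s$. Squaring,
$$\langle\theta,\theta^*\rangle^2\le sm^2\le\frac{2DY'}{a+b}+\frac{bY'^2}{(a+b)s}\le\frac{2Y'}{\sqrt r}+\frac{Y'^2}s .\qquad∎$$

**Proof of Thm. 3.** *Part 1.* For a tail-only feature, the vectors $u_j\pm v_j$ are bounded and are nonzero at time zero. By (6), $|\int_0^t\xi_j|\le b\sigma_jt+K$. If $z$ attains $Y$, then $\langle\mu,y\rangle=\langle\xi,z\rangle$, so
$$\int_0^t\langle\mu,y\rangle\le bYt+K.$$
By (4) and Lemma 8, $F\le2\sqrt{a(a+b)r}+2\langle\mu,y\rangle+K\nu$. Since $F$ is nonincreasing, averaging over $[0,T]$ gives $F(w(T))\le F^\circ+o(1)$. Now apply Lemma 9.

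*Part 2.* The constraints and both sharpnesses are linear in the Gram matrices $W_jW_j^\top$. These range over all positive semidefinite $3\times3$ matrices. Hence the image of $\Gamma$ under $(S_{\rm head},S_{\rm tail})$ is convex. A Pareto optimal $w$ therefore minimizes $F$ for some $a,b\ge0$, not both zero.

If $b>0$, apply Lemma 9 with $\lambda=0$. If $b=0$, then $w$ attains the minimum $S_{\rm head}=2\sqrt r$, which forces $\|u_j\|^2=r^{-1/2}$ on $A$. The point $w^g$ with $g=r^{-1/2}$ has the same head sharpness, so $S_{\rm tail}(w)\le\sqrt r+2Y$. Thus $\sum_{j\in A}\|v_j\|^2\le2Y$, and $\|\theta_A\|^2\le2Y/\sqrt r\le\Delta^2$. ∎

### B.4 Proofs of Prop. 4 and Thm. 5

From here on, a bar denotes a time average over the second stage.

**Lemma 10.** *In the setting of Prop. 4, let the stage have length $t\ge1$. With $K$ depending only on the data, $b$ and $B$,*
$$\overline{\xi_j^2}\le b^2+Kt^{-1/4}\quad(j\in A),\qquad\qquad b\|\theta_A(t)\|_1\le\langle\bar\mu,y\rangle+Kt^{-1/2}.$$

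*Proof.* By (4), $S_{\rm tail}\le B$ throughout and $\int\|\dot w\|^2\le bB/2$.

Fix $j\in A$ and drop the index. Differentiating $\langle u,h\rangle=\beta$ along (3) gives
$$\zeta(\|h\|^2+\|u\|^2)=b\beta-\xi\langle v,h\rangle .$$
Multiply by $\beta$. Use $v=(\xi u-\dot v)/b$, $\ \frac d{dt}\|h\|^2=2\zeta\beta$ and $\zeta\|u\|^2=\langle\dot h,u\rangle$. The result is
$$\frac14\frac d{dt}\|h\|^4=\frac{\beta^2}b(b^2-\xi^2)+\frac\beta b\,\xi\langle\dot v,h\rangle-\beta\langle\dot h,u\rangle .$$

Let $H=\max_{[0,t]}\|h\|$ and $J=\int_0^t\xi^2$. Integration and Cauchy–Schwarz give, for every $\tau\le t$,
$$\frac14\|h(\tau)\|^4+\frac{\beta^2}b\int_0^\tau\xi^2\le b\beta^2t+K\big(H\sqrt J+\sqrt t\big). \tag{9}$$
Apply (9) at $\tau=t$ and at the time where $H$ is attained. This yields $H^4+J\le K(t+H\sqrt J)$, and Young's inequality gives $H^4+J\le Kt$. Substituting back into (9) gives $J\le b^2t+Kt^{3/4}$, which is the first claim.

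For the second claim, $\frac d{dt}\|h_j\|^2$ equals $2\zeta_j\beta_j$ on $A$ and zero elsewhere. So (4) reads
$$bS_{\rm tail}=2\langle\mu,y\rangle+\frac12\frac d{dt}\sum_j\big(\|h_j\|^2-E_j\big).$$
Here $E_j$ is constant if $\sigma_j=0$ and is at most $nB$ otherwise. Also $\|h_j\|^2\le K\sqrt t$ on $A$. Average over $[0,t]$, and use that $S_{\rm tail}$ is nonincreasing and at least $2\|\theta_A\|_1$. ∎

**Proof of Prop. 4.** If $X_Az=y$, the first claim of Lemma 10 gives
$$\langle\bar\mu,y\rangle=\langle\bar\xi_A,z\rangle\le(b+Kt^{-1/4})\|z\|_1.$$
Combine this with the second claim. ∎

When $a,b>0$, monotonicity of $F$ in the first stage supplies a bound $B$ at time $\gamma T$ that is independent of $T$. Lemma 10 and Prop. 4 therefore apply to the second stage of SSE-SAM, with $t=(1-\gamma)T$ and constants independent of $T$.

**Proof of Thm. 5.** Fix a tail-only feature and put $g_\pm=\|u_j\pm v_j\|$. Both quantities are bounded uniformly in time and in $T$. By (6),
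$$g_+(t)g_-(t)=g_+(0)g_-(0)\,e^{-2b\sigma_jt}.$$
Hence $g_\pm(\gamma T)\ge e^{-2b\sigma_j\gamma T}/K$. Applying (6) to the second stage,
$$\pm\int_{\gamma T}^T\xi_j=b\sigma_j(1-\gamma)T+\log\frac{g_\pm(T)}{g_\pm(\gamma T)}\le b\sigma_j(1+\gamma)T+K .$$
If $z$ attains $Y$, it follows that
$$\langle\bar\mu,y\rangle=\langle\bar\xi,z\rangle\le bY\frac{1+\gamma}{1-\gamma}+O(1/T).$$
Lemma 10 gives the bound on $\|\theta_A\|_1$. The error bound follows from $\langle\theta,\theta^*\rangle\le\|\theta_A\|_1/\sqrt s$. ∎

### B.5 Proof of Thm. 6

By Assumption 1(3) and Lemma 10,
$$\overline{\|\mu\|^2}\le\frac2r\sum_{j\in A}\overline{\xi_j^2}\le2b^2+o(1).$$
So $\overline{\|\mu\|}\le3b/2$ for large $T$.

Let $j$ be a nuisance feature with $\sigma_j>0$, so that $\sigma_j\ge1/n$. Apply Prop. 2 to the first stage and (5) to the second:
$$E_j(T)\le E_j(0)\exp\big(-b\sigma_jT\,[\gamma-3n(1-\gamma)]\big)\le E_j(0)\,e^{-bT/(2n)}.$$
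The last step uses $\gamma\ge7/8$ and $3n(1-\gamma)\le3/8$. Now $|\theta_j|\le E_j/2$, and the coefficients with $\sigma_j=0$ vanish by Thm. 1. This proves the first assertion and shows that $X_A\theta_A\to y$. The bound on $\|\theta_A\|_1$ is Prop. 4. ∎

### B.6 Proof of Thm. 7

We use three standard facts. Say that an $m\times r$ matrix $M$ is *restricted isometric* if $\frac34\|z\|^2\le\|Mz\|^2/m\le\frac54\|z\|^2$ for all $2s$-sparse $z$.

- **(R1)** If $r\ge Cn$, then $X_AX_A^\top\succeq\frac r2\mathbf I$ with probability at least $1-2e^{-cr}$ (Vershynin 2012, Thm. 5.39).
- **(R2)** If $m\ge Cs\log r$, a random $m\times r$ sign matrix is restricted isometric with probability at least $1-2e^{-cm}$ (Foucart and Rauhut 2013, Thm. 9.2).
- **(R3)** If $M$ is restricted isometric and $z^*$ is $s$-sparse, then for all $z$,
$$\|z-z^*\|\le Cs^{-1/2}\big(\|z\|_1-\|z^*\|_1\big)_++Cm^{-1/2}\|M(z-z^*)\|$$
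(Foucart and Rauhut 2013, Thms. 4.25 and 6.13).

We also need the following estimate. It is a special case of known results on random polytopes (Litvak et al. 2005), and we include a short proof.

**Lemma 11.** *Under the hypotheses of Thm. 7, put $\alpha=\sqrt{\log r/(6n)}$. With probability at least $1-r^{-n}$,*
$$\|X_A^\top\mu\|_\infty\ge\tfrac\alpha4\|\mu\|_1\qquad\text{for all }\mu\in\mathbb R^n .$$

*Proof.* Note that $\alpha<1$. Fix $\mu$ with $\|\mu\|_1=1$. Let $P$ be uniform on $\{\pm1\}^n$, and let $Q$ be the product measure with means $\alpha\operatorname{sign}(\mu_i)$.

Under $Q$, the variable $\langle x,\mu\rangle$ is at most one and has mean $\alpha$. So the event $G=\{\langle x,\mu\rangle\ge\alpha/2\}$ has $Q(G)\ge\alpha/2$. Also $\mathbb E_P(dQ/dP)^2\le(1+\alpha^2)^n\le r^{1/6}$. Cauchy–Schwarz gives $P(G)\ge\alpha^2r^{-1/6}/4$.

Since $r\ge n^3$, the probability that no column of $X_A$ lies in $G$ is at most
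$$\exp(-\alpha^2r^{5/6}/4)\le\exp(-n^{3/2}\log r/24)\le r^{-2n},$$
provided $C$, and hence $n$, is large enough.

The unit $\ell_1$ sphere has an $\alpha/4$-net in the $\ell_1$ norm of size at most $(9/\alpha)^n\le r^n$. Take a union bound over the net, and use $\|X_A^\top(\mu-\mu')\|_\infty\le\|\mu-\mu'\|_1$. ∎

**Proof of Thm. 7.** The number of sets $I\subset\{1,\dots,n\}$ with $|I|\ge(1-c_0)n$ is at most $\exp(c_0n\log(e/c_0))$. For a small absolute constant $c_0$, (R2) and a union bound show that all the corresponding matrices $X_{I,A}$ are restricted isometric. This event, (R1) and the conclusion of Lemma 11 hold together with probability at least $1-e^{-cn}$. On their intersection $\|y\|^2\le\frac54n$, so (2) holds.

*Part 1.* By Thm. 6, the nuisance coefficients and $X_A(\theta_A-\theta_A^*)$ are exponentially small, and $\|\theta_A\|_1\le\|\theta^*\|_1+O(T^{-1/4})$. Apply (R3).

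*Part 2.* We have $Y\le\|y\|_1/n\le\sqrt{5/4}$. Since $r\ge s^2$, this gives $\Delta\le2/\sqrt s$. Thm. 3 covers Pareto optimal points and all runs with two positive radii. Thm. 5 with $\gamma=0$ covers $\rho_{\rm head}=0$. Neither theorem uses (2), so the radii are unrestricted.

*Part 3.* The lower bound is Thm. 5, since $(1+\gamma)Y\le3$.

For the upper bound, choose $c$ so that $1-\gamma\le c_0\alpha/40$. In particular, $\gamma\ge1/2$. Lemmas 10 and 11 give, for large $T$,
$$\|\bar\mu\|_1\le\frac4\alpha\|\bar\xi_A\|_\infty\le\frac{5b}\alpha .$$
Let $I$ be the set of examples with $(1-\gamma)|\bar\mu_i|\le b\gamma/(4n)$. By Markov's inequality,
$$n-|I|\le\frac{20n(1-\gamma)}{\alpha\gamma}\le c_0n .$$

Let $j$ be the private feature of an example $i\in I$. Then $\xi_j=\pm\mu_i$ and $\sigma_j=1/n$. By (6) and Prop. 2,
$$E_j(T)\le E_j(\gamma T)\,e^{2(1-\gamma)T|\bar\mu_i|}\le E_j(0)\,e^{-b\gamma T/(2n)} .$$
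Hence $X_{I,A}(\theta_A-\theta_A^*)$ is exponentially small. Prop. 4 gives $\|\theta_A\|_1\le\|\theta^*\|_1+O(T^{-1/4})$. Applying (R3) to $X_{I,A}$ yields $\|\theta_A-\theta_A^*\|=O(T^{-1/4})$.

Finally, the private coefficient of any example $i$ equals, up to sign, the $i$-th entry of $X_A(\theta_A^*-\theta_A)$. It is therefore also $O(T^{-1/4})$. All remaining coefficients vanish by Thm. 1. ∎
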